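# Robust milling and bistability in delay-coupled swarms of any size

Claude

*Autonomous unpublished manuscript*

**Abstract.** Self-propelled agents with delayed spring attraction form rings and rotating clusters. The stability of rings has been predicted by linearizing about an evenly spaced one. Rings, however, form a neutral family whose dimension grows with the number $N$ of agents, and unmodeled forces can move a swarm along it. For the planar, globally coupled model with coupling $a\ge1$ and delay $\tau\le\pi/\sqrt{2a}$, we prove that the whole family is nonlinearly stable under small persistent forces, for all time and uniformly in $N$. Agents may circle in both directions. Forces of size $\epsilon$ deform the ring by $O(\epsilon^{2/3})$, and the exponent is optimal. For rings with one direction of rotation, we give a necessary and sufficient condition for this estimate at every $a$ and $\tau$. At strong coupling the condition fails strictly before the known Hopf bifurcation. For every $a\ge1$ we also obtain an interval of delays on which ring and rotating states are bistable. Both survive weak bounded repulsion and small network errors forever, and survive weak noise and rapid random polling for exponentially long times.

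## I. INTRODUCTION

Animal groups and robot teams produce coherent motion from simple interaction rules [1]. When agents react to one another with a delay, rotational patterns become prominent [2,3]. In the *ring* state, agents circle a stationary center of mass. In the *rotating* state, they collapse to a point that travels on a circle.

The coexistence of these patterns was described by a moment closure in [4]. Hindes, Edwards, Kamimoto, Triandaf and Schwartz [5] then computed linear stability boundaries for large swarms, treating the evenly spaced ring with one direction of rotation. They left repulsion, noise and changing networks for future work. Simulations and mixed-reality experiments suggest that the patterns tolerate such imperfections [6]. The closest rigorous result is due to Kolon, Medynets and Popovici [7]. For a fixed number of agents, with no delay and no forcing, they proved that rings with one direction of rotation are stable and that nearby solutions converge to rings.

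Linearization about one ring cannot decide whether milling survives a persistent force. As with incoherent states of identical phase oscillators [8], all but a few of the phases are neutral. A weak force can therefore rearrange them completely. It can, for example, gather the agents into two opposite clusters, where the spectral gap closes. One must control the entire family of rings at once, including its singular members. That is the purpose of this work.

Consider the model of [5] with unit mass, propulsion and friction constants, coupling $a>0$ and delay $\tau\ge0$. Multiplying times and lengths by $\sqrt a$, and writing positions as complex numbers, gives

$$
\ddot z_j=\gamma(1-|\dot z_j|^2)\dot z_j+Z(t-T)-z_j+f_j(t),\qquad Z=\frac1N\sum_{l=1}^Nz_l, \tag{1}
$$

where $\gamma=1/\sqrt a$ and $T=\sqrt a\,\tau$. Initial data are $C^1$ on $[-T,0]$. The forces $f_j$ are arbitrary and represent everything omitted from the ideal model. This includes the $O(1/N)$ effect of excluding self-interaction, as is done in [5].

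Our estimates are of input-to-state type [9], and the linear part of the proof uses the classical idea of passivity with frequency multipliers [10]. The main new step is a Lyapunov argument near the singular rings that is uniform in $N$.

## II. SWARMING PATTERNS AND ROBUSTNESS

We measure forces by

$$
\|f\|=\max_j\ \sup_{0\le t\le t'\le t+1}\Big|\int_t^{t'}f_j\Big| .
$$

Only a continuous primitive of $f_j$ is needed, so white noise on a finite time interval is allowed. We write $\langle\cdot\rangle$ for the average over agents, $u\cdot w=\operatorname{Re}(\bar uw)$, and

$$
T_0=\frac{\pi}{\sqrt2},\qquad \zeta(\mu)=\mu+\int_0^Te^{-\mu u}\,du,\qquad \zeta_0(\mu)=\mu+\frac1\mu .
$$

### A. Ring State

A ring is a solution $z_j=Z+e^{i(s_jt+\phi_j)}$ of the unforced equation, with $Z$ and $\phi_j$ constant and $s_j=\pm1$. The numbers $e^{i\phi_j}$ must sum to zero within each direction of rotation. The ring is *one-way* if all $s_j$ agree. For given signs, we measure the departure from milling by

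$$
d(t)=\max_j\Big\{\big||\dot z_j|-1\big|+\big|\dot z_j-is_j(z_j-Z)\big|\Big\}+\max_{t-T\le u\le t}|\dot Z(u)| .
$$

We call rings **robust** if there are $C,\delta_0>0$, depending only on $\gamma$ and $T$, such that

$$
\sup_{t\ge0}d(t)\le C\big(d(0)+\|f\|^{2/3}\big)\quad\text{whenever}\quad d(0)+\|f\|^{2/3}\le\delta_0, \tag{2}
$$

for every $N$ and every choice of signs. One-way rings are robust if this holds when all signs agree.

**Theorem 1.** *Let $0\le\tau\le\pi/\sqrt{2a}$. Rings are robust if $a\ge1$. One-way rings are robust if $a\ge1/16$.*

For one-way rings there is an exact criterion. With $\mu=\lambda+i$ and $\nu=\lambda-i$, put

$$
\begin{aligned}
G(\mu,\nu)&=\zeta(\mu)(\nu^2+\gamma\nu+1)+\gamma(\nu^2+1),\\
\Delta_q(\lambda)&=G(\mu,\nu)G(\nu,\mu)-\gamma^2q^2e^{-2\lambda T},\\
\Gamma(\lambda)&=\zeta(\mu)\zeta(\nu)+\gamma[\zeta(\mu)+\zeta(\nu)].
\end{aligned}
$$

Here $q=|\langle e^{2i\phi}\rangle|\in[0,1]$ measures how unevenly the ring is populated. The equation $G=0$ is Eq. (7) of [5], which describes $q=0$. Direct expansion gives

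$$
\Delta_1=\lambda D(\lambda)\Gamma(\lambda),\qquad \Delta_q(0)=\gamma^2(1-q^2),\qquad \Gamma(0)=1+2\gamma\sin T, \tag{3}
$$

where $D(\lambda)=\lambda^3+2\gamma\lambda^2+4\lambda+4\gamma$. All zeros of $D$ have negative real part.

**Theorem 2.** *Let $a>0$ and $\tau\ge0$.*

*(a) One-way rings are robust if and only if neither $\Gamma$ nor any $\Delta_q$ with $0\le q<1$ has a zero with $\operatorname{Re}\lambda\ge0$.*

*(b) Suppose one of these functions has a zero with $\operatorname{Re}\lambda>0$. Then there is $c>0$ such that, for every $N$ divisible by four and every $\epsilon>0$, suitable forces with $|f_j|\le\epsilon$ take the evenly spaced ring to a state with $d\ge c$.*

*(c) Estimate (2) never holds with an exponent larger than $2/3$, even for one-way rings.*

Let $\tau_*(a)$ be the infimum of the delays at which one-way rings are not robust. Let $\tau_H(a)$ be the first Hopf delay of the evenly spaced ring, that is, the first delay at which $\Delta_0$ has an imaginary zero.

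**Theorem 3.** *As $a\to\infty$,*

$$
\tau_H-\tau_*=c_0a^{-3/2}+O(a^{-2}),\qquad c_0=0.607\ldots
$$

*For large $a$ and $\tau_*<\tau<\tau_H$, all zeros of $\Delta_0$ have negative real part, and yet Theorem 2(b) applies.*

We prove Theorems 1 and 2 here and Theorem 3 in the Appendix.

#### 1. Reduced equations

Let $\epsilon=\|f\|$, and suppose that $d\le\delta$ with $\epsilon\le\delta\ll1$. Constants in $O(\cdot)$ depend only on $\gamma$ and $T$. Set

$$
x_j=z_j-Z(t-T),\qquad v_j=\dot z_j-\int_0^te^{u-t}f_j(u)\,du,\qquad U=-\dot Z(t-T).
$$

The integral is $O(\epsilon)$. Hence, up to errors $O(\epsilon)$, we have $\dot x_j=v_j+U$ and $\dot v_j=-x_j+\gamma(1-|v_j|^2)v_j$.

Define real $\phi_j,\rho_j$ and complex $B_j$ by

$$
x_j=(1+\rho_j)e_j+B_j,\qquad v_j=is_j[(1+\rho_j)e_j-B_j],\qquad e_j=e^{i(s_jt+\phi_j)},
$$

with $\rho_j,B_j=O(\delta)$. Writing $\sigma_j=\rho_j-e_j\cdot B_j$, we have $1-|v_j|^2=-2\sigma_j+O(\delta^2)$. Up to errors $O(\eta)$, where $\eta=\delta^2+\epsilon$,

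$$
\dot\phi_j=\tfrac12\,ie_j\cdot U,\qquad
\dot\rho_j=-\gamma\sigma_j+\tfrac12\,e_j\cdot U,\qquad
\dot B_j=-is_jB_j+\gamma\sigma_je_j+\tfrac12U. \tag{4}
$$

For $U=0$, the variables $(\rho_j,\bar e_jB_j)$ obey a constant-coefficient system with characteristic polynomial $D$. This system is exponentially stable.

For $s=\pm$, let $\langle\cdot\rangle_s$ be $1/N$ times the sum over agents with $s_j=s$. Define

$$
p_s=\langle1\rangle_s,\quad q_s=\langle e^{2i\phi}\rangle_s,\quad
M_s=\langle e\rangle_s,\quad R_s=\langle\rho e\rangle_s,\quad P_s=\langle B\rangle_s,\quad Q_s=\langle e^2\bar B\rangle_s,
$$

and $S_s=\langle\sigma e\rangle_s=R_s-(P_s+Q_s)/2$. Then $\dot q_s=O(p_s\delta)$. Up to errors $O(p_s\eta)$,

$$
\begin{aligned}
\dot M_s&=isM_s+\tfrac14\big(p_sU-q_se^{2ist}\bar U\big),\\
\dot R_s&=isR_s-\gamma S_s+\tfrac14\big(p_sU+q_se^{2ist}\bar U\big),\\
\dot P_s&=-isP_s+\gamma S_s+\tfrac12p_sU,\\
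\dot Q_s&=3isQ_s+\gamma S_s+\tfrac12q_se^{2ist}\bar U .
\end{aligned} \tag{5}
$$

The means $X=\langle x\rangle$ and $V=\langle v\rangle$ are

$$
X=\sum_s(M_s+R_s+P_s),\qquad V=\sum_sis(M_s+R_s-P_s). \tag{6}
$$

Both are $O(\delta)$, so the whole vector $H=(M_\pm,R_\pm,P_\pm,Q_\pm)$ is $O(\delta)$. For $t\ge T$, up to $O(\epsilon)$, the system is closed by

$$
U=-V(t-T)-J,\qquad J=X-\int_{t-T}^tV . \tag{7}
$$

The term $J$ is itself $O(\epsilon)$. Including it removes a spurious neutral mode.

The **frozen system** is (5)–(7) with no errors and with constant parameters satisfying $p_++p_-=1$ and $|q_s|\le p_s$. For one-way rings we take $p_+=1$ and delete the block $s=-$; the other direction follows by reflection. In the frozen system $\dot X=V+U$, so $\dot J=-J$. Thus $J=0$ on every solution that is bounded as $t\to-\infty$.

**Condition A.** For all frozen parameters, every solution bounded on $(-\infty,0]$ is a sum $\sum_sH^s$ over the blocks present. Each $H^s$ is a periodic solution with frequencies in $s+4\mathbb Z$, and

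$$
g_s\cdot m_s<0\quad\text{unless }H^s=0, \tag{8}
$$

where $m_s$ and $g_s$ are the Fourier coefficients of $e^{ist}$ in $M_s$ and $U$.

Under Condition A, the real-linear map $H^s\mapsto m_s$ is injective. On its range we may write $g_s=\mathcal Cm_s$, with $m\cdot\mathcal Cm\le-c|m|^2$ for some $c>0$ depending on the frozen parameters.

#### 2. The nonlinear estimate

**Proposition.** *Condition A implies robustness. Its one-way version implies robustness of one-way rings.*

*Proof.* Suppose not. For each large integer $K$ there is a solution with

$$
\delta_1:=d(0)+\|f\|^{2/3}\le K^{-4},\qquad \sup d>K^3\delta_1 .
$$

Here $\delta_1>0$, since otherwise the solution is a ring. If $\min p_s\le K^2\delta_1$, put $\delta=K^3\delta_1$. Otherwise put $\delta=K\delta_1$. Stop at the first time $t_K$ at which $d=\delta$. As $K\to\infty$,

$$
\delta\to0,\qquad d(0)=o(\delta),\qquad \epsilon=o(\delta^{3/2}).
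$$

Along a subsequence, each direction satisfies either $p_s=o(\delta)$ or $\delta=o(p_s)$.

For $t<0$, extend $\phi_j,\rho_j,B_j$ as constants and put $U=0$. Equations (5)–(7) then hold on $(-\infty,t_K]$ with errors $o(\delta)$. The equations for $\phi_j$ and $M_s$ keep their errors $O(\eta)$ and $O(p_s\eta)$.

*Step 1: reduction to two averages.* Put

$$
m_s(t)=\frac1{2\pi}\int_{t-2\pi}^te^{-isu}M_s(u)\,du,\qquad g_s(t)=\frac1{2\pi}\int_{t-2\pi}^te^{-isu}U(u)\,du .
$$

The functions $H/\delta$ are uniformly bounded and Lipschitz. Take any sequence of times not exceeding $t_K$, and translate them into $[0,2\pi]$ by multiples of $2\pi$. By the Arzelà–Ascoli theorem, a subsequence of the translated functions converges to a solution of a frozen system that is bounded in the past. The corresponding limits of $(m_s,g_s)/\delta$ are the coefficients in (8).

It suffices to prove

$$
\sup_{t\le t_K}|m_s(t)|=o(\delta)\quad\text{for each }s. \tag{9}
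$$

Indeed, every limit then vanishes, so $H,U=o(\delta)$ uniformly. Stability of the last two equations in (4) gives $\rho_j,B_j=o(\delta)$ uniformly in $j$. Then $d(t_K)=o(\delta)$, a contradiction.

By reflection it is enough to treat $s=+$, and we drop the subscript. If $p=o(\delta)$, then (9) follows from $|m|\le p$. So assume that $\hat\delta:=\delta/p\to0$, and write $\hat q=q/p$. Averaging the first equation of (5) gives

$$
\dot m=\tfrac p2\,\Pi g+O(p\eta),\qquad \Pi g=\tfrac12(g-\hat q\bar g). \tag{10}
$$

Write $\hat q=|\hat q|n^2$ with $|n|=1$. The map $\Pi$ is symmetric and nonnegative. Its eigenvectors are $n$ and $in$, with eigenvalues $(1\mp|\hat q|)/2$.

*Step 2: a large average requires two opposite clusters.* We claim that every limit in Step 1 satisfies $\Pi g=0$. If $p$ has a positive limit, this follows from the periodicity of the limiting $M$.

If $p\to0$, look back from the chosen times by $|u|/p$, with $u\le0$. For bounded $u$, the quantities $q_\pm$ and $\hat q$ change by $O(\hat\delta)$. The limiting maps $\mathcal C$ and $\Pi$ therefore do not depend on $u$. By (10), along a subsequence, $m/\delta$ converges locally uniformly to a bounded function $\tilde m(u)$. By Step 1, $g/\delta$ converges pointwise to $\tilde g=\mathcal C\tilde m$. Hence $\tilde m'=\frac12\Pi\tilde g$.

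The nonnegative function $E=\tilde g\cdot\Pi\tilde g$ then satisfies

$$
E'=4\,\tilde m'\cdot\mathcal C\tilde m'\le-c|\Pi\tilde g|^2\le-c'E
$$

with $c'>0$. Since $E$ is bounded on $(-\infty,0]$, it vanishes. This proves the claim.

A limit with $m\ne0$ thus has $g\cdot m<0$, $|\hat q|=1$, and $g$ parallel to $n$. This holds for every sequence of times. Consequently, if $|m|\ge\vartheta\delta$ on a sequence of intervals, with $\vartheta>0$ fixed, then uniformly on those intervals

$$
|\hat q|\to1,\qquad (g\cdot n)(m\cdot n)\le-c\delta^2 \tag{11}
$$

for some $c>0$ and all large $K$.

*Step 3: the imbalance between the clusters cannot grow.* Suppose that (9) fails. By (11) and $g=O(\delta)$, along a subsequence there are times $t''$ with $|m\cdot n|\ge2\vartheta\delta$, for some fixed $\vartheta>0$. Let $t'$ be the last earlier time at which $|m|=\vartheta\delta$. Then (11) holds on $I=[t',t'']$. Choose $n$ continuously there, with $m\cdot n>0$.

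We first remove the oscillating and transverse parts of the phase velocity. Put

$$
b(t)=\frac{2m(t)}p+\int_0^{2\pi}\Big(1-\frac u{2\pi}\Big)e^{-i(t-u)}U(t-u)\,du=O(\hat\delta).
$$

By (10), $\dot b=e^{-it}U-\frac12(g+\hat q\bar g)+O(\eta)$. The corrected phases $\tilde\phi_j=\phi_j-\frac12\,ie^{i\phi_j}\cdot b$ therefore obey

$$
\dot{\tilde\phi}_j=\tfrac14\,ie^{i\tilde\phi_j}\cdot(g+\hat q\bar g)+O(\eta'),\qquad \eta'=\delta\hat\delta+\epsilon .
$$

Let $\mathbb E=\langle\cdot\rangle_+/p$. Change $n$ by $O(\hat\delta)$ so that $\mathbb Ee^{2i\tilde\phi}$ is a positive multiple of $n^2$. Set

$$
\psi_j=\tilde\phi_j-\arg n,\qquad \Sigma=\mathbb E\sin^2\psi,\qquad \alpha=-\tfrac12\,g\cdot n .
$$

Then $\mathbb E\sin2\psi=0$ and $\hat q=(1-2\Sigma)n^2+O(\hat\delta)$. By (11), $\Sigma\to0$ and $\alpha\ge c\delta$ on $I$, with a new $c>0$. The phase equation becomes

$$
\dot{\tilde\phi}_j=\alpha\sin\psi_j+O(\delta\Sigma+\eta').
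$$

Differentiating $\mathbb E\sin2\psi=0$ gives

$$
(1-2\Sigma)\frac{d}{dt}\arg n=\alpha\,\mathbb E(\sin\psi-2\sin^3\psi)+O(\delta\Sigma+\eta').
$$

The right side is $O(\delta\Sigma+\eta')$, because $M=O(\delta)$ implies $\mathbb E\sin\psi=O(\hat\delta)$. Thus

$$
\dot\psi_j=\alpha\sin\psi_j+O(\delta\Sigma+\eta'). \tag{12}
$$

The error in (12) can dominate inside the two clusters, so we use a function that is flat there. Since $\epsilon=o(\delta^{3/2})$ and $\delta\le\hat\delta$, we have $\eta'/\delta=o(\hat\delta^{1/2})$. We can therefore choose $\ell$ with

$$
\eta'/\delta=o(\ell),\qquad \ell^2=o(\hat\delta).
$$

This choice is the source of the exponent $2/3$. Let $\chi(\psi)$ be $\cos\psi$ truncated to the interval $[-\sqrt{1-\ell^2},\sqrt{1-\ell^2}]$. Define

$$
\Lambda=\mathbb E\chi(\psi),\qquad \Sigma_\ell=\mathbb E\big[\sin^2\psi\,\mathbf 1_{|\sin\psi|>\ell}\big].
$$

We have $\Sigma\le\Sigma_\ell+\ell^2$ and $\mathbb E[|\sin\psi|\mathbf 1_{|\sin\psi|>\ell}]\le\min(\sqrt\Sigma,\Sigma_\ell/\ell)$. By (12), for large $K$ and almost every $t\in I$,

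$$
\dot\Lambda\le-\Sigma_\ell\Big[\alpha-C\big(\delta\sqrt\Sigma+\delta\ell+\eta'/\ell\big)\Big]\le0 .
$$

Finally, $\phi_j(u)-\arg n(t)=\psi_j(t)+O(\hat\delta)$ for $t-2\pi\le u\le t$. Taylor expansion of the cosine yields

$$
m\cdot n=p\big[\Lambda+O(\ell^2+\hat\delta\sqrt\Sigma+\hat\delta^2)\big]=p\Lambda+o(\delta).
$$

Comparing the endpoints of $I$ gives $2\vartheta\delta\le\vartheta\delta+o(\delta)$, a contradiction. ∎

#### 3. Proof of Theorem 1

We verify Condition A for $T\le T_0$, with $\gamma\le1$ in general and $\gamma\le4$ for one-way rings.

We use the following fact from Floquet theory [11, Chs. 7–8]. If a linear periodic delay equation has no multiplier outside the unit circle, then its solutions bounded in the past are finite sums of Floquet solutions with imaginary exponents.

The equations for $e^{-it}H$ have period $\pi/2$. A Floquet solution with imaginary exponent therefore has frequencies in $1\pm k+4\mathbb Z$, with $0\le k\le2$. Reflection exchanges the two directions and replaces $k$ by $2-k$, so we may assume $k\le1$. For one-way rings the equations for $e^{-it}H$ are autonomous. The frequencies are then just $1\pm k$, with any $k\ge0$.

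*Test agents.* Any frozen parameters are realized by finitely many agents with constant phases and positive weights. For each $s$, take weights $(p_s\pm|q_s|)/2$ and $e^{2i\phi}=\pm e^{i\arg q_s}$, omitting zero weights. Averages now use these weights.

Given $U$, solve (4) without errors, keeping the phases in $e_j$ fixed and calling the unknown in the first equation $\varphi_j$. The resulting moments solve (5), with $\langle ie\varphi\rangle_s$ in place of $M_s$. The variables

$$
y_j=(\rho_j+i\varphi_j)e_j+B_j,\qquad w_j=is_j[(\rho_j+i\varphi_j)e_j-B_j]
$$

satisfy

$$
\dot y_j=w_j+U,\qquad \dot w_j=-y_j+F_j,\qquad F_j=-\gamma(w_j-e_j^2\bar w_j), \tag{13}
$$

and hence

$$
\frac{d}{dt}\,\tfrac12\langle|y|^2+|w|^2\rangle=U\cdot\langle y\rangle-\frac{\langle|F|^2\rangle}{2\gamma}. \tag{14}
$$

If $H$ has $k>0$, or decays exponentially in the past, choose the solution of (4) of the same type. Its moments then equal $H$. Indeed, the difference solves (5) with $U=0$, and the only such solutions bounded in the past have $M_s\propto e^{ist}$ and all other entries zero. In particular, $\langle y\rangle=X$ and $\langle w\rangle=V$.

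*There are no solutions with $k>0$.* Since $J=0$, the Fourier coefficients of (13) at frequency $\omega$ obey

$$
\zeta(i\omega)V_\omega=\langle F\rangle_\omega,\qquad \zeta_0(i\omega)(w_{j,\omega}-V_\omega)=F_{j,\omega}-\langle F\rangle_\omega . \tag{15}
$$

At $\omega=0$, the second equation is replaced by $w_{j,0}=V_0$, and we set $1/\zeta_0(0)=0$.

Suppose that $F\equiv0$. Since $i\omega\zeta(i\omega)=1-\omega^2-e^{-i\omega T}$, the frequencies of $w_j$ lie in $\{0,\pm1,\pm\sqrt2\}$. They are also symmetric about $s_j$, because $w_j=e_j^2\bar w_j$. This leaves only $s_j$, which is excluded for $k>0$. Hence $H=0$.

Otherwise, split $w=w'+w''$ and $F=F'+F''$ into the frequency classes of $1+k$ and $1-k$. Then $F'=-\gamma(w'-e^2\overline{w''})$ and $F''=-e^2\overline{F'}$, so

$$
\overline{F'}w'+F''\overline{w''}=-|F'|^2/\gamma,\qquad |F''|=|F'| .
$$

Average over time and agents, apply (15), and divide by the mean of $|F'|^2$. This gives

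$$
-1/\gamma=Y_++Y_- , \tag{16}
$$

where $Y_\pm$ is a weighted mean of the values $1/\zeta(i\omega)$ and $1/\zeta_0(i\omega)$ over $\omega\in k\pm1+4\mathbb Z$. For one-way rings only $\omega=k\pm1$ occurs. Zeros of $\zeta$ or $\zeta_0$ carry zero weight. The derivation of (16) is valid for all $\gamma$ and $T$.

Let $Y$ denote either of the two values at frequency $\omega$. We use

$$
\zeta(i\omega)=\frac{\sin\omega T}{\omega}+i\Big(\omega-\frac{1-\cos\omega T}{\omega}\Big) \tag{17}
$$

and the functional $\mathcal LY=\operatorname{Re}Y-0.8\operatorname{Im}Y$. Three estimates follow.

1. If $|\omega|T\le\pi$, then $\operatorname{Re}Y\ge0$.

2. If $|\omega|>\sqrt2$, put $r(\omega)=1/[|\omega|(\omega^2-2)]$. Inverting the disc with center $\zeta_0(i\omega)$ and radius $1/|\omega|$ gives $|Y+i\operatorname{sgn}(\omega)(\omega^2-1)r|\le r$. Hence $\operatorname{Re}Y\ge-r$, $\ \mathcal LY\ge-0.8/|\omega|-2.1r$, and $\omega\operatorname{Im}Y<0$.

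3. If $\pi/2\le T\le T_0$, then $\mathcal LY\ge0$ both for $-1<\omega\le0$ and for $\omega T>\pi$. In the first range, $1-\cos\omega T\ge\omega^2$, so the real and imaginary parts of (17) are nonnegative. In the second, write $\omega T=\pi+u$. Then $\omega\operatorname{Re}\zeta\ge-u$ and $\omega\operatorname{Im}\zeta\ge\omega^2-2\ge4u/\pi$. The claim for $\zeta_0$ is immediate in both ranges.

Take $\gamma\le1$ and $0<k\le1$. If $(k+1)T\le\pi$ or $k\ge0.7$, then

$$
\operatorname{Re}(Y_++Y_-)\ge-r(1.7)-r(3)>-0.71 .
$$

In the remaining case $T>\pi/2$. Only frequencies below $-2.3$ in $Y_+$, and below $-4.3$ in $Y_-$, can contribute negatively to $\mathcal L$. Hence

$$
\mathcal L(Y_++Y_-)>-0.63-0.22 .
$$

Both bounds contradict (16).

Now take one-way rings with $\gamma\le4$. For $k\le1$, estimate 1 contradicts (16) if $(k+1)T\le\pi$, and estimate 3 does so otherwise. For $1<k\le1+\sqrt2$, we have $\operatorname{Re}Y_-\ge0$ and $\operatorname{Re}Y_+>-r(2)=-1/4$. For larger $k$, both $Y_\pm$ have negative imaginary part. Again (16) is impossible.

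*Solutions with $k=0$ satisfy (8).* Write $g=g_+$ and $m=m_+$. Periodicity of $M_+$ gives $p_+g=q_+\bar g$, so $\langle(ie^{i\phi}\cdot g)^2\rangle_+=0$. Also, $U$ has no frequency $-1$. Thus every $\dot\varphi_j$ has zero mean.

Choose the periodic solution of (4) in which each $\varphi_j$ has zero mean. Then $X=me^{it}+\langle y\rangle$, and (5) gives $\dot V+X=\langle F\rangle$. The time average of $U\cdot X$ is $-\sum_\omega\operatorname{Re}\zeta(i\omega)|V_\omega|^2$. Averaging (14), and using $\langle|F|^2\rangle\ge|\langle F\rangle|^2$, gives

$$
g\cdot m\le-\sum_{\omega\in1+4\mathbb Z}\Big[\operatorname{Re}\frac1{\zeta(i\omega)}+\frac1{2\gamma}\Big]\,|\zeta(i\omega)V_\omega|^2 .
$$

Each bracket is at least $1/8-r(3)=1/8-1/21>0$. So $g\cdot m<0$ unless $V=0$. In that case $U=X=0$, and $H=0$.

*There are no growing solutions.* First suppose that $|q_s|<p_s$ for every block present. Then $p_sg_s=q_s\bar g_s$ forces $g_s=0$. By the two preceding parts, no multiplier lies on the unit circle for any $T\in[0,T_0]$.

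The time-$2\pi$ map on continuous histories over $[-\pi,0]$ is compact. It is norm-continuous in $T$ and in the frozen parameters, as one sees by changing variables in the delayed term of the integral equation. The number of multipliers outside the circle is therefore independent of $T$.

At $T=0$, a solution decaying in the past has $X=J=0$. Its energy in (14) is nonincreasing and tends to zero as $t\to-\infty$, so the solution vanishes. Hence there are no multipliers outside the circle. By continuity this remains true when $|q_s|=p_s$.

Condition A follows, and the Proposition completes the proof. ∎

#### 4. Proof of Theorem 2

*The characteristic equation.* In the one-way frozen system, seek solutions for which $e^{-it}H$ and its conjugate, treated as independent variables, are proportional to $e^{\lambda t}$. Let $U'$ be the amplitude of the conjugate of $e^{-it}U$. Eliminating the moments from (5) gives

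$$
\lambda D\,V=-(\nu^2+\gamma\nu+1)U-\gamma\mu q_+U',\qquad \mu X=V+U .
$$

Equation (7) becomes $(1+1/\mu)(U+e^{-\mu T}V)=0$. The conjugate equations exchange $\mu$ with $\nu$ and $q_+$ with $\bar q_+$. The eliminated equations have determinant $(\lambda D)^2$, and

$$
\lambda D-e^{-\mu T}(\nu^2+\gamma\nu+1)=\mu G(\mu,\nu).
$$

The full characteristic determinant is therefore $(\mu+1)(\nu+1)\Delta_q(\lambda)$, with $q=|q_+|$.

*Sufficiency in (a).* If $q<1$, every solution bounded in the past vanishes. If $q=1$, rotate so that $q_+=1$. By (3), the only root with $\operatorname{Re}\lambda\ge0$ is a simple root at zero, so $e^{-it}H$ is constant. Equations (5)–(7) show that $g$ is real and that the amplitudes are

$$
R=\frac g{2\gamma},\qquad Q=-P=\frac{ig}2,\qquad X=i(e^{iT}-1)g .
$$

Thus $g=0$ implies $H=0$, and $g\cdot m=-g^2\Gamma(0)/(2\gamma)$. On $[0,\infty)$ the function $\Gamma$ is real, has no zero, and is eventually positive. Hence $\Gamma(0)>0$, and Condition A holds.

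*Part (b) and necessity in (a).* Let $N$ be divisible by four. The ring with equal clusters at phases $\pm\psi$ and $\pi\pm\psi$ has $q=|\cos2\psi|$. It can be reached from the evenly spaced ring by moving opposite pairs of agents together, which keeps $Z$ fixed. If this is done slowly, the force defined by substituting the path into (1) is arbitrarily small. We may therefore start from such a ring $z_j^0$ with any desired $q$, and treat its four clusters as four agents.

Suppose that $\Delta_q(\lambda)=0$, with $\lambda\ne0$ and $\operatorname{Re}\lambda\ge0$. Use these four agents as test agents. We obtain a solution of (13) with $J=0$ and $V\not\equiv0$. If $\dot W=V$, then $y_j+W(t-T)$ solves the linearization of (1).

If $\operatorname{Re}\lambda>0$, the ring is an equilibrium in the rotating frame with an unstable characteristic root. The unstable manifold theorem [11, Ch. 10] gives a different unforced solution that converges to it as $t\to-\infty$. That solution cannot be another ring, so $d=c>0$ at some time. Joining it smoothly to $z_j^0$ far in the past requires an arbitrarily small force. This proves (b).

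If $\operatorname{Re}\lambda=0$, let $\chi$ be a smooth step that vanishes for negative arguments and equals $1$ for large ones. For small $\kappa$, put

$$
z_j=z_j^0+\kappa\Big[\chi(\kappa t)(y_j-X)+\int_0^t\chi(\kappa u)V(u)\,du\Big].
$$

This solves (1) with $f_j=O(\kappa^2)$, while $d(0)=0$ and $\sup d\ge c\kappa$. Since $\kappa\gg\kappa^{4/3}$, estimate (2) fails.

It remains to treat $\Gamma(0)=0$. For constant $w$ and $\phi_j$, and with $m=\langle e^{i\phi}\rangle$, the motion $z_j=e^{it}(e^{i\phi_j}+w)$ requires the force

$$
f_j=e^{it}\big[i\gamma(w+e^{2i\phi_j}\bar w)-e^{-iT}(m+w)\big]+O(|w|^2). \tag{18}
$$

Take equal clusters at $0$ and $\pi$, and $w=2i\gamma\kappa e^{iT}$. When $\Gamma(0)=0$, the bracket vanishes. Raising $\kappa$ slowly from zero again produces $d$ of order $\kappa$ with forces $O(\kappa^2)$. This completes (a).

*Part (c).* By (a), we may assume $\Gamma(0)\ne0$. Take $N=4l-1$. Place $2l-1$ agents at phase $\pi$, and $l$ agents at each of $\pm\psi$. Decrease $\psi$ slowly from $\arccos(1-1/(2l))=O(N^{-1/2})$ to $0$. Then $m$ rises from $0$ to $1/N$. Choose

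$$
w=-m-2i\gamma e^{iT}m/\Gamma(0).
$$

The bracket in (18) equals $i\gamma(e^{2i\phi_j}-1)\bar w=O(N^{-3/2})$. So forces $O(N^{-3/2})$ take an exact ring to a state with $|\dot Z|=2\gamma/(N|\Gamma(0)|)$. Letting $N\to\infty$ proves (c). ∎

### B. Rotating State

In a rotating state, all agents coincide and have velocity $v_0e^{i(\Omega t+\phi)}$, where

$$
\Omega^2=1-\cos\Omega T,\qquad b=-\frac{\sin\Omega T}{\Omega},\qquad \gamma_1:=\gamma v_0^2=\gamma+b>0 .
$$

For $\pi/2\le T\le\pi$, the first equation has exactly one positive solution. It satisfies $\pi/2\le\Omega T<4.1$ and $\Omega\ge1$, and so $b<1$. The distance from this state is

$$
d_r(t)=\max_j\big(|z_j-Z|+|\dot z_j-\dot Z|\big)+\min_\phi\max_{t-T\le u\le t}\big|\dot Z(u)-v_0e^{i(\Omega u+\phi)}\big| .
$$

The linearization splits into an equation for $\dot Z$ and identical equations for the deviations $z_j-Z$. The latter have the characteristic polynomial found in Eq. (12) of [5]:

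$$
(\lambda^2+b\lambda+1-\Omega^2)\big(\lambda^2+(b+2\gamma_1)\lambda+1-\Omega^2\big)+\Omega^2(2\lambda+b)(2\lambda+b+2\gamma_1). \tag{19}
$$

**Theorem 4.** *Let $a\ge1$ and $\pi/2\le T\le\pi$. Suppose that $\gamma_1>0$ and that all zeros of (19) have negative real part. Then, for sufficiently small $d_r(0)+\|f\|$,*

$$
\sup_{t\ge0}d_r(t)\le C\big(d_r(0)+\|f\|\big),
$$

*with all constants independent of $N$. For every $a\ge1$ there is $\tau_0<\pi/\sqrt{2a}$ such that this estimate and (2) both hold whenever $\tau_0<\tau\le\pi/\sqrt{2a}$.*

*Proof.* We first show that the center-of-mass modes impose no further condition. Put $\tilde\zeta=\zeta+b$, and now let $\mu,\nu=\lambda\pm i\Omega$. These modes satisfy

$$
\tilde\zeta(\mu)\tilde\zeta(\nu)+\gamma_1[\tilde\zeta(\mu)+\tilde\zeta(\nu)]=0 . \tag{20}
$$

Regard $T\in[\pi/2,\pi]$ and $\gamma_1\in(0,2)$ as independent parameters. By (17), $\operatorname{Im}\zeta(i\omega)$ has the sign of $\omega(\omega^2-\Omega^2)$, and its derivative at $\Omega$ is positive. Thus the root $\lambda=0$, which represents a phase shift, is simple.

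Suppose that $\lambda=ik$ is a root with $k>0$. Then $\operatorname{Im}\tilde\zeta(\mu)>0$, so $\tilde\zeta(\nu)\ne0$ and

$$
-1/\gamma_1=1/\tilde\zeta(\mu)+1/\tilde\zeta(\nu).
$$

Taking imaginary parts gives $0<k-\Omega<\Omega$. Since $(\sin u)/u$ decreases on $[0,4.1]$, we get $\operatorname{Re}\tilde\zeta(\nu)>0$. Since $k+\Omega>2$, we get $\operatorname{Im}\tilde\zeta(\mu)>1$, and therefore $\operatorname{Re}[1/\tilde\zeta(\mu)]>-1/2$. This contradicts $\gamma_1<2$.

Roots in the right half-plane stay bounded, so their number is the same throughout the parameter rectangle. We count them at $T=T_0$, where $b=0$ and $\Omega=\sqrt2$, for small $\gamma_1$.

Here $\zeta$ has no zero with $\operatorname{Re}\mu>0$. Such a zero would satisfy $\mu^2+1=e^{-\mu T}$, and hence $|\mu|<\sqrt2$. Then $|\operatorname{Im}\mu|\,T<\pi$, so integration by parts gives $\operatorname{Re}\int_0^Te^{-\mu u}du\ge0$. This forces $\operatorname{Re}\zeta(\mu)>0$, a contradiction.

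The imaginary zeros of $\zeta$ are $\pm i\sqrt2$, where $\zeta'=2\pm i\pi/2$. To first order in $\gamma_1$, the roots of (20) near the imaginary axis are

$$
0,\qquad -\frac{4\gamma_1}{4+\pi^2/4},\qquad \pm2\sqrt2\,i-\frac{\gamma_1}{2\pm i\pi/2}.
$$

Thus every root other than the phase mode has negative real part.

The linearized flow therefore converges exponentially to a phase shift. Because the deviations decouple, the convergence is uniform in $N$ in the maximum norm. Linearize about the nearest rotating state at time $t$. For a fixed large $t_0$, Gronwall's inequality gives

$$
d_r(t+t_0)\le\tfrac12d_r(t)+C\big(d_r(t)^2+\|f\|\big),
$$

and $d_r\le C(d_r(t)+\|f\|)$ on $[t,t+t_0]$. Iteration proves the estimate.

At $T=T_0$, the polynomial (19) is $\lambda^4+2\gamma\lambda^3+6\lambda^2+6\gamma\lambda+1$. It is stable by the Routh–Hurwitz criterion, and it remains stable for nearby $T$. Theorem 1 gives the last assertion. ∎

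### C. Repulsion, Noise and Changing Networks

The forces $f_j$ are arbitrary, so they may be generated by the swarm itself. The next result includes networks in which each agent hears only one agent at a time, in the spirit of blinking networks [12].

**Corollary.** *Let $T>0$, and suppose that (2), its one-way version, or the estimate of Theorem 4 holds. Let $d$ denote the corresponding distance. Assume that $|z_j-Z|$ and $|\dot z_j|$ are bounded by a fixed constant on $[-T-1,0]$. Add any non-anticipating forces of magnitude at most $\epsilon$, such as a bounded repulsion. All constants below are independent of $N$.*

*(a) Replace $Z(t-T)$ in (1) by $\sum_lA_{jl}(t)z_l(t-T_{jl}(t))$, where*

$$
\sum_lA_{jl}=1,\qquad \sum_l|A_{jl}-1/N|\le\epsilon,\qquad |T_{jl}-T|\le\epsilon .
$$

*If $d(0)$ and $\epsilon$ are small, every solution satisfies $d(t)\le C(d(0)+\epsilon^{2/3})$ for all $t\ge0$.*

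*(b) Instead, replace $Z(t-T)$ by $z_l(t-T)$, where each agent draws $l$ uniformly and independently at intervals of length $h$. Add white noise of amplitude $\sigma_0$. For every $\vartheta\in(0,1)$ there are $c,C>0$ such that, if $d(0),\epsilon,h\le c$, then for all $t_1\ge0$*

$$
\Pr\Big(\sup_{t\le t_1}d(t)>\vartheta\Big)\le CN(1+t_1)\exp\Big(-\frac{c}{h+\sigma_0^2}\Big).
$$

*Proof.* While $d\le1$, velocities and relative positions are uniformly bounded. In (a), the difference from the ideal equation is then $O(\epsilon)$. Apply the assumed estimate up to the first time at which $d=1$. It shows that this time never occurs.

In (b), take $h\le T$. The delayed positions used during a polling interval are then determined before the draw. Stop after the interval in which $d$ first reaches $\vartheta$. The integrals of $z_l(t-T)-Z(t-T)$ over successive intervals are martingale differences of size $O(h)$.

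Apply the maximal Azuma–Hoeffding inequality and the Gaussian tail bound to each agent on each unit time interval. Outside an event of the stated probability, $\|f\|$ on $[0,t_1]$ is below a small constant that we may prescribe. The assumed estimate then keeps $d$ below $\vartheta$. ∎

The coupling $1/(N-1)$ without self-interaction, used in [5], is covered by (a) with $\epsilon=2/N$ when $N$ is large.

## III. CONCLUSION

For $a\ge1$ and $\tau\le\pi/\sqrt{2a}$, milling in the delay-coupled spring model withstands all sufficiently small persistent forces. The tolerance does not depend on the number of agents or on their directions of rotation. Near the upper end of this range, the rotating state is robust as well.

Unevenly populated rings determine both the size of the response and the limit of robustness. They produce the optimal exponent $2/3$, and at strong coupling they become unstable before the evenly spaced ring does. A design based only on the Hopf curve can therefore fail under arbitrarily weak forcing.

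The results are local, and the constants in (2) come from a compactness argument and are not explicit. For rings with both directions of rotation, we have proved a sufficient condition only. Fixed sparse networks and singular repulsion remain open.

## IV. APPENDIX

Here we prove Theorem 3. For small $\gamma$, Theorems 1 and 2 show that the criterion of Theorem 2(a) holds for $T\le T_0$. Consider $T_0\le T\le T_0+2\gamma$. By (3), no zero of $\Gamma$, or of $\Delta_q$ with $q<1$, passes through the origin. Zeros in the right half-plane stay bounded. Stability can therefore change only at $\lambda=\pm ik$ with $k>0$.

At such a zero, (16) forces $|\zeta(i\omega)|\le2\gamma$ for $\omega=k+1$ or $\omega=k-1$. Replacing $\lambda$ by $\bar\lambda$ if necessary, we may assume that $\mu=\lambda+i$ is close to $\pm i\sqrt2$. There, with $\nu=\mu-2i$, the equation $\Delta_q=0$ reads

$$
\zeta(\mu)=-\gamma+\gamma^2\Psi,\qquad \Psi=\frac{\nu+q^2e^{-2\lambda T}/G(\nu,\mu)}{\nu^2+\gamma\nu+1}. \tag{21}
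$$

The function $\Psi$ is smooth. At $\gamma=0$, $T=T_0$ and $\mu=\pm i\sqrt2$, its value is

$$
\Psi_\pm(q)=\frac{1-q^2}{\zeta_0(\nu_\pm)}+\frac{q^2}{\zeta(\nu_\pm)},\qquad \nu_\pm=i(\pm\sqrt2-2).
$$

At the same point, with $\mu=i\omega$, we have $d\zeta=-dT+(2i\mp\pi/2)\,d\omega$. By the implicit function theorem, each of the two roots reaches the imaginary axis at a unique nearby delay. Uniformly in $q$, these delays are

$$
T_\pm(q)=T^{(0)}(\gamma)+\gamma^2c_\pm(q)+O(\gamma^3),\qquad c_\pm=-\operatorname{Re}\Psi_\pm\mp\frac\pi4\operatorname{Im}\Psi_\pm .
$$

Here $T^{(0)}=T_0+\gamma+O(\gamma^2)$ comes from solving $\zeta(i\omega)=-\gamma$. By conjugation it is the same for both signs. Both roots move to the right throughout the interval, since

$$
\frac{d\mu}{dT}=\frac1{2\pm i\pi/2}+o(1).
$$

The coefficients $c_\pm$ are affine in $q^2$. Evaluating (17) at $\nu_\pm$ gives

| | $q=0$ | $q=1$ |
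|---|---|---|
| $c_+$ | $0.7004$ | $-0.3559$ |
| $c_-$ | $0.2516$ | $0.2162$ |

The evenly spaced ring first loses stability at $T_-(0)$. Robustness is first lost at

$$
\min_{q,\pm}T_\pm(q)=T^{(0)}+\gamma^2c_+(1)+O(\gamma^3).
$$

Between these two values, $\Delta_0$ is stable and some $\Delta_q$ has a zero with positive real part. Since $\tau=\gamma T$, the theorem follows with $c_0=c_-(0)-c_+(1)=0.607\ldots$ ∎
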